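# The resource cost of Birth–death cooperation with accumulated payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When payoffs are averaged over contacts, six sites with polynomially unequal weights let Birth–death updating favor cooperation at benefit–cost ratio $1+\epsilon$. For accumulated payoffs, the study that established those costs gives one favorable network, with threshold near $14$. We determine what it costs to lower this threshold to $1+\epsilon$. We work at weak selection, with uniform or birth-associated mutants, and optimize over all finite connected loopless networks with reciprocal weights. As $\epsilon\downarrow0$, the least population size has order $1/\epsilon$. The least ratio of strongest to weakest contact is $\exp\Theta(\epsilon^{-1}\log\epsilon^{-1})$, however large the population may be. The least inverse of the smallest positive copying probability is $4/\epsilon+O(1)$, and the least neutral mean absorption time has order $\epsilon^{-3/2}$. In the weak-selection limit, the cost of observing the advantage through independent completed invasions has the same exponential order as the contact ratio. These costs have a common cause: every network meeting the target contains a nearly one-way copying path whose length has order $1/\epsilon$.

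## I. Introduction

Under Birth–death updating, a cooperator helps the same neighbors whose offspring may replace it. Chowdhury showed that unequal reciprocal contacts can overcome this obstacle by sheltering two competing domains [1,2]. With averaged payoffs, a six-site path reaches the weak-selection threshold $1+\epsilon$. The least contrast needed, meaning the ratio of its strongest to its weakest contact, is asymptotic to $656\epsilon^{-2}$ for uniformly placed mutants and $4050\epsilon^{-3}$ for mutants arising at birth [1].

The other standard convention accumulates payoffs over contacts, and the two can behave differently on heterogeneous networks [3]. For accumulated payoffs, Ref. [1, Sec. VII A] exhibits a six-site path with contrast $10^6$ and threshold about $13.9667$, and leaves the optimal contacts undetermined. We ask how far this threshold can be lowered, and whether polynomial resources still suffice.

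Earlier results for this update rule are mainly obstructions. Weak selection disfavors cooperation on unweighted regular graphs [4,5] and, with accumulated payoffs, on stars [6]. The necessity of $b>c$ extends to accumulated payoffs [2]. Growing graphs can promote cooperation with accumulated payoffs at any $b/c>1$ under death-first updating [7]. We know of no earlier result that brings the corresponding Birth–death threshold near one, or that bounds the cost of doing so.

We show that the threshold can approach one. The mechanism is a boundary between traits that travels along a gradient of contact strength. Its ideal form is the game on a directed cycle of Lieberman, Hauert and Nowak, where a suitable orientation favors cooperators [8]. Reciprocal contacts can imitate an open stretch of that cycle, but each step multiplies the weights by a large factor.

Our main result is that this expensive design cannot be avoided. Neither hubs, parallel routes nor a larger population can replace the long gradient. The proof uses the ancestral description of weak selection [9,10], together with an antisymmetric count of which of two sites changes trait first. That count is a discrete relative of the circulation of fluctuations in irreversible systems [11].

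Section II defines the resources and states their least values. Section III shows that a low threshold forces a one-way path, and Sec. IV derives the lower bounds from it. Section V gives matching designs. The appendices prove the global inequality and analyze the main design.

## II. The invasion experiment and its resources

### A. Contacts, payoffs and introduction

A *network* is a finite connected loopless graph on $N\ge2$ sites with positive edge weights $w_{ij}=w_{ji}$. Absent edges have weight zero. The strengths, copying probabilities and temperatures are

$$
s_i=\sum_jw_{ij},\qquad P_{ij}=\frac{w_{ij}}{s_i},\qquad \vartheta_i=\sum_jP_{ji}.
$$

Site $i$ holds a cooperator ($n_i=1$) or a defector ($n_i=0$). With benefit $b\ge0$ and cost $c>0$, its accumulated payoff is

$$
f_i=s_i\,[-cn_i+b(Pn)_i].
$$

Reproduction attempts occur at total rate one. The parent $i$ is chosen in proportion to $\phi(\delta f_i)$, where $\phi(x)=1+x$ or $e^x$, and its offspring replaces $j$ with probability $P_{ij}$.

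A single mutant is placed according to a distribution $\mu$. Uniform introduction has $\mu_i=1/N$, and birth-associated introduction has $\mu_i=\vartheta_i/N$. Let $\rho_C$ and $\rho_D$ be the fixation probabilities of a cooperator and a defector introduced in this way. The weak response is $\mathcal S=\partial_\delta(\rho_C-\rho_D)|_{\delta=0}$.

Expectations below refer to the neutral process started from this mutant. We run it in sweeps of $N$ attempts, so $i$ copies into $j$ at rate $P_{ij}$. If $\tau$ is its time to consensus, the mean absorption time in attempts is $T_{\rm abs}=N\,\mathbb E\tau$.

Backward in time, a lineage at $i$ jumps to $j$ at rate $P_{ji}$. Lineages $X_t,X'_t$ from $i,j$ move independently until they meet, and the standard duality [12, Sec. 14.3] gives

$$
D_{ij}:=\mathbb E\int_0^\infty(n_i-n_j)^2\,dt
=\mathbb E\int_0^{\tau_{\rm meet}}(\mu_{X_t}+\mu_{X'_t})\,dt. \tag{1}
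$$

### B. The response counts changes of trait

Call a copy that changes a trait a *flip*. The flip rate of site $i$, and the fraction of its contacts that disagree with it, are

$$
r_i=\sum_jP_{ji}(n_i-n_j)^2,\qquad a_i=\sum_kP_{ik}(n_i-n_k)^2.
$$

Define

$$
K=\mathbb E\int_0^\infty\sum_ir_i\,dt,\qquad
B=\mathbb E\int_0^\infty\sum_ir_ia_i\,dt,\qquad J=K-2B. \tag{2}
$$

Thus $K$ counts flips, and $B$ weights each flip by the value of $a_i$ just before it. The last flip has $a_i=1$, so $B\ge1$.

Put $Z=\sum_is_i^{-1}$, $\pi_i=1/(s_iZ)$ and $\Phi=\sum_i\pi_in_i$. Since $P_{ij}\pi_j=P_{ji}\pi_i$, the function $\Phi$ is a neutral martingale. Multiplying all rates by the total fecundity preserves fixation probabilities. After this change, the drift of $\Phi$ is $\delta\sum_i\pi_if_i(2n_i-1)r_i+O(\delta^2)$. Its first-order values at a configuration and at the complementary configuration add to

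$$
\frac\delta Z\sum_ir_i\,[b(1-2a_i)-c].
$$

The expected total changes of $\Phi$ in the two invasion experiments add to $\rho_C-\rho_D$. Therefore

$$
\mathcal S=\frac{bJ-cK}{Z}. \tag{3}
$$

When $J>0$, the response is positive exactly for $b/c>R:=K/J$. A network *meets the target* if $J>0$ and $R\le1+\epsilon$.

### C. Resources and their least values

Besides $N$ and $T_{\rm abs}$, we use the two contact resources of Ref. [1],

$$
H=\frac{\max w_{ij}}{\min_{w_{ij}>0}w_{ij}},\qquad
C_P=\frac1{\min_{P_{ij}>0}P_{ij}}.
$$

The last resource is observation. Estimate $\rho_C-\rho_D$ from independent completed invasions, stratified by introduced type and site. By Cauchy–Schwarz, the least product of variance and summed duration is $(\sum\mu_i\sqrt{vt})^2$. The sum runs over the $2N$ strata, with outcome variance $v$ and mean duration $t$ [1, Sec. VI D].

Put $\kappa=\delta cs_{\max}$, so that linear fecundity is always positive exactly when $\kappa<1$. On a fixed network, as $\kappa\downarrow0$, the duration needed for signal-to-noise ratio one is asymptotic to $\mathcal O/\kappa^2$, where

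$$
\mathcal O=\Bigl(\frac{2cs_{\max}}{\mathcal S}\sum_i\mu_i\sqrt{\pi_i(1-\pi_i)t_i}\Bigr)^2. \tag{4}
$$

Here $t_i$ is the neutral mean absorption time, in attempts, of a mutant at $i$. We evaluate $\mathcal O$ at $b/c=1+\epsilon$ and set $\mathcal O=\infty$ if $\mathcal S=0$. A common rescaling of the weights leaves all five resources unchanged.

The subscript "min" denotes the infimum over all networks, of any size, that meet the target. The symbol $\asymp$ means equality up to positive absolute constant factors.

**Proposition 1 (Resource costs over all networks).** *Consider accumulated payoffs and either uniform or birth-associated introduction. For all sufficiently small $\epsilon>0$,*

$$
1+\frac1\epsilon<N_{\min}\le\frac{10}{3\epsilon}+11,\qquad
\frac4\epsilon-376\le C_{P,\min}\le\frac4\epsilon+3,
$$

$$
\log H_{\min}\asymp\log\mathcal O_{\min}\asymp\frac1\epsilon\log\frac1\epsilon,\qquad
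T_{\rm abs,min}\asymp\epsilon^{-3/2}.
$$

*One family of networks attains the orders of $N$, $\log H$, $\log\mathcal O$ and $T_{\rm abs}$ simultaneously.*

*Proof.* Section III A proves the lower bound on $N$, and Sec. IV proves the other lower bounds. Section V proves the upper bounds. ∎

Table I compares the two payoff conventions.

**Table I.** Costs of threshold $1+\epsilon$. The middle column quotes the six-site path results of Ref. [1] for uniform introduction, with birth-associated values in parentheses. The last column holds for both rules.

| Resource | Averaged payoffs, six-site path | Accumulated payoffs, best network |
|---|---|---|
| Sites | $6$ | $\Theta(\epsilon^{-1})$ |
| Contrast | $656\epsilon^{-2}$ ($4050\epsilon^{-3}$) | $\exp\Theta(\epsilon^{-1}\log\epsilon^{-1})$ |
| $C_P$ | $\frac{100}3\epsilon^{-1}$ ($400\epsilon^{-2}$) | $4\epsilon^{-1}+O(1)$ |
| Neutral absorption time | $6\epsilon^{-1}$ | $\Theta(\epsilon^{-3/2})$ |
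| Observation | order $\epsilon^{-3}$ | $\exp\Theta(\epsilon^{-1}\log\epsilon^{-1})$ |

## III. Geometry of a low threshold

Throughout this section $\mu$ is an arbitrary distribution.

### A. Which site flips first

Let $\lambda_i=\mu_i+\sum_jP_{ji}D_{ij}$ be the expected number of trait changes at $i$, counting the introduction as one. Let $\ell_{ik}$ be the expected number of flips of $i$ that end a disagreement with $k$, so $\ell_{ii}=0$. Set

$$
\Lambda=\sum_i\lambda_i=K+1,\qquad B_i=\sum_kP_{ik}\ell_{ik},\qquad
\Omega_{ik}=\lambda_i-2\ell_{ik}.
$$

Then $B=\sum_iB_i$.

Two distinct sites agree before the introduction and after absorption. Their trait changes alternately open and close a disagreement, so exactly half of those changes close one. Hence

$$
\ell_{ik}+\ell_{ki}=\tfrac12(\lambda_i+\lambda_k),\qquad \Omega_{ik}=-\Omega_{ki}\qquad(i\ne k). \tag{5}
$$

Since $0\le\ell_{ik}\le\lambda_i$, it follows that for all $i,k$,

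$$
|\Omega_{ik}|\le\min(\lambda_i,\lambda_k),\qquad \lambda_i\le\lambda_k+2\ell_{ik}. \tag{6}
$$

These relations already bound the population size. Label the sites by nondecreasing strength, so that $P_{ik}\ge P_{ki}$ for $i<k$. Then

$$
\Lambda-2B=\sum_{i<k}(P_{ik}-P_{ki})\Omega_{ik}
\le\int_0^\infty\sum_{\substack{i<k\\ \lambda_i,\lambda_k>u}}P_{ik}\,du.
$$

Each site of the set $\{i:\lambda_i>u\}$ contributes at most one to the inner sum, and its last site contributes nothing. The integral is therefore at most $\Lambda-\max_i\lambda_i$. Thus $K-J=2B>K/N$, and the target requires

$$
N>1+1/\epsilon. \tag{7}
$$

### B. A global bound forces a relay path

Define the *leakage* of an ordered pair of distinct sites by

$$
e_{ik}=(1-P_{ik})+(\vartheta_k-P_{ik}). \tag{8}
$$

The first term is the rate at which $i$ copies into sites other than $k$. The second is the rate at which $k$ receives copies from sites other than $i$. The next inequality shows that, near threshold one, almost all flips occur where both rates are small.

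**Proposition 2 (Global leakage bound).** *On every network and for every $\mu$,*

$$
\sum_{i,k}\lambda_iP_{ik}\frac{e_{ik}}{1+e_{ik}}\le60B. \tag{9}
$$

*Proof.* See Appendix A. ∎

For each $i$, choose a site $i^+\ne i$ minimizing $e_{ii^+}$, and call the minimum $e_i$. Call $i$ a *relay* if $e_i<1/2$. A relay has $P_{ii^+}>1/2$, while all other parents of $i^+$ have total rate below $1/2$. The map $i\mapsto i^+$ is therefore injective on relays. Every relay also satisfies

$$
\ell_{ii^+}\le2B_i,\qquad \lambda_i-\lambda_{i^+}\le4B_i. \tag{10}
$$

Two relays that point to each other are *paired*. All other relays are *proper*. Put $\xi_i=e_i$ for a proper relay and $\xi_i=1/2$ for every other site.

Equations (5) and (10) give $\sum_{\rm paired}\lambda_i\le4B$. At every other site, $\xi_i=\min(e_i,\frac12)\le\frac32e_i/(1+e_i)$. Proposition 2 then yields

$$
\sum_i\lambda_i\xi_i\le90B+2B=92B. \tag{11}
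$$

A *relay path of length $L$* is a sequence of distinct sites $x_0,\dots,x_L$ with $\sum_{l<L}e_{x_lx_{l+1}}<1/2$.

**Proposition 3 (Forced relay paths).** *Let $0<\epsilon\le1/400$ and $L=\lfloor1/(200\epsilon)\rfloor$. Suppose a network meets the target for some $\mu$, and let $A$ be the set of sites at which a relay path of length $L$ starts. Then $\sum_{i\in A}\lambda_i\ge\Lambda/2$. In particular, such a path exists.*

*Proof.* The target gives $B/\Lambda<\epsilon/2$. Choose $x_0$ at random, with probabilities $\lambda_i/\Lambda$. From a proper relay $i$, move to $i^+$ with probability $\min(1,\lambda_{i^+}/\lambda_i)$, and otherwise stop. At any other site, stop. Injectivity and induction give $\Pr(x_l=i)\le\lambda_i/\Lambda$ for every $l$.

By Eq. (10), the probability of stopping at a proper relay at some step $l<L$ is at most $4LB/\Lambda$. By Eq. (11) and Markov's inequality, the sum of $\xi_{x_l}$ over the visited steps $l<L$ reaches $1/2$ with probability at most $184LB/\Lambda$. These probabilities add to less than $94L\epsilon<1/2$.

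If neither event occurs, then $x_0,\dots,x_{L-1}$ are proper relays with total leakage below $1/2$, and $x_L$ is defined. It remains to check that the sites are distinct. For $l<L$, the edge $x_lx_{l+1}$ is the unique heaviest edge at $x_l$. Properness gives $x_{l+1}\ne x_{l-1}$, so the successive edge weights strictly increase. A return to $x_l$ would use an edge heavier than its heaviest edge, which is impossible. Thus $x_0\in A$ with probability at least $1/2$. ∎

## IV. The costs of a relay path

Fix a network meeting the target with $\epsilon\le1/400$, and take $L$ and $A$ from Proposition 3. Only Sec. IV C restricts the introduction rule.

### A. Contact contrast

Along a relay path, write $w_l=w_{x_lx_{l+1}}$ and $u_l=e_{x_lx_{l+1}}$. For $1\le l<L$,

$$
\frac{w_l}{w_{l-1}}=\frac{P_{x_lx_{l+1}}}{P_{x_lx_{l-1}}}\ge\frac{1-u_l}{u_l}.
$$

Since $\sum u_l<1/2$, the product of the numerators $1-u_l$ exceeds $1/2$. By the arithmetic–geometric mean inequality, the product of the denominators $u_l$ is at most $(2L-2)^{-(L-1)}$. Hence

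$$
H\ge\frac{w_{L-1}}{w_0}>2h,\qquad h:=\tfrac14(2L-2)^{L-1}. \tag{12}
$$

This proves the lower bound on $\log H_{\min}$. Because $s_{x_0}<2w_0$, it also shows that

$$
s_i\le s_{\max}/h\qquad(i\in A). \tag{13}
$$

### B. Copying probabilities

Every flip of $i$ caused by $k$ counts toward $\ell_{ik}$, so $\ell_{ik}\ge P_{ki}D_{ik}$. Distinct proper relays give distinct edges $\{i,i^+\}$. Using both orientations of each such edge,

$$
B\ge\frac2{C_P}\sum_{i\ \rm proper}P_{ii^+}D_{ii^+}.
$$

Let $i$ be proper and $k=i^+$. Then

$$
P_{ik}\ge P_{ik}^2\ge(2P_{ik}-\vartheta_k)\vartheta_k=(1-e_i)\vartheta_k,
$$

$$
\vartheta_kD_{ik}\ge\ell_{ki}\ge2\ell_{ki}-\lambda_k=\Omega_{ik}\ge\lambda_i-4B_i.
$$

Consequently $P_{ik}D_{ik}\ge(1-2\xi_i)\lambda_i-4B_i$. The factor $1-2\xi_i$ vanishes at all other sites, so Eq. (11) gives $C_PB\ge2(\Lambda-188B)$. Since $B/\Lambda<\epsilon/2$,

$$
C_P\ge4/\epsilon-376. \tag{14}
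$$

### C. Waiting time

Let $L$ be large and put $t=L/4$. Trace the lineage from a site $x_m$ of a relay path, with $m\ge L/2$. Compare it with a walker that steps from $x_l$ to $x_{l-1}$ at rate one. While both are at $x_l$, they can be coupled so as to separate at rate $e_{x_{l-1}x_l}$. The walker spends mean time one at each site. The two therefore agree until the walker reaches $x_0$, with probability above $1/2$.

By Chebyshev's inequality, the walker's index at time $t$ lies in the window $(m-t-\sqrt L,\ m-t+\sqrt L)$ with probability at least $3/4$. The lineage lies there with probability at least $1/4$.

Starting points spaced $\lceil2\sqrt L\rceil$ apart give at least $\sqrt L/5$ disjoint windows, all at positive indices. The expected number of sites among $x_1,\dots,x_L$ that have descendants at time $t$ is thus at least $\sqrt L/20$. The neutral fixation probabilities of all sites sum to one, so

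$$
\sum_{l=1}^L\Pr(\tau>t\mid\text{mutant at }x_l)\ge\sqrt L/20-1.
$$

Under uniform or birth-associated introduction, $N\mu_{x_l}\ge1/2$ for $l\ge1$. Therefore

$$
T_{\rm abs}\ge\frac L8\Bigl(\frac{\sqrt L}{20}-1\Bigr). \tag{15}
$$

### D. Observation

Let $F_m$ be the expected number of flips within $A$ after introduction at site $m$. Each flip uses an attempt, so $F_m\le t_m$.

The martingale $\Phi$ starts at $\pi_m$ and ends at zero or one. Its squared jumps therefore have expected sum $\pi_m(1-\pi_m)$. By Eq. (13), each flip in $A$ makes a jump of size at least $h/(s_{\max}Z)$. Thus $F_m\le(s_{\max}Z/h)^2\pi_m(1-\pi_m)$. The geometric mean of the two bounds is

$$
F_m\le\frac{s_{\max}Z}{h}\sqrt{\pi_m(1-\pi_m)t_m}.
$$

Proposition 3 and $B\ge1$ give $\sum_m\mu_mF_m\ge\Lambda/2-1\ge J/2$. At $b/c=1+\epsilon$, Eq. (3) gives $0\le\mathcal S\le c\epsilon J/Z$. Substitution in Eq. (4) yields

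$$
\mathcal O\ge(h/\epsilon)^2. \tag{16}
$$

## V. Designs that attain the bounds

### A. A path with geometric weights

The accumulated-payoff example of Ref. [1] has nearly geometric weights. Lengthening such a path shows that the coefficient four in Eq. (14) is sharp.

**Proposition 4 (Geometric paths).** *Fix $g>1$, and give the path on sites $1,\dots,N$ the weights $w_{l,l+1}=g^l$. Under either introduction rule, $J>0$ for large $N$, and*

$$
\lim_{N\to\infty}R=\Bigl(\frac{g+1}{g-1}\Bigr)^2.
$$

*Proof.* Put $p=1/(1+g)$. An interior site copies left with probability $p$ and right with probability $1-p$. Call a disagreeing edge a *wall*. There are initially at most two walls, and flips only move or remove them.

Each flip of an end site removes a wall. Hence $pD_{12}\le2$ and $(1-p)D_{N-1,N}\le2$. Equation (5) gives $pD_{23}\le\lambda_2\le2(\vartheta_1+\vartheta_2)D_{12}$, and the other end is similar. The two outermost sites and edges at each end therefore contribute $O_g(1)$ to all sums below.

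For $3\le l\le N-2$, let $u$ and $v$ indicate walls immediately to the left and right of $l$. Then

$$
r_l=(1-p)u+pv,\qquad r_la_l=p(1-p)(u+v)+[p^2+(1-p)^2]uv.
$$

When $uv=1$, both walls disappear at rate one. This happens at most once, so the last term contributes at most one to $B$. With $W=\sum_lD_{l,l+1}$, we obtain

$$
K=W+O_g(1),\qquad B=2p(1-p)W+O_g(1).
$$

Away from the ends, the length of the mutant interval is a simple symmetric random walk. Its hitting time of zero has infinite mean. Since $\mu_i\le2/N$, the distance from the introduction site to the ends tends to infinity in probability. Thus $K\to\infty$ and $J/K\to(1-2p)^2$. ∎

Here $C_P=1+g$. The limit is below $1+\epsilon$ when $C_P>(2+2\epsilon+2\sqrt{1+\epsilon})/\epsilon$. The choice $C_P=4/\epsilon+3$ satisfies this inequality, which proves the upper bound on $C_{P,\min}$.

### B. A driven chain

On a plain path, most walls disappear before they travel far. A small group of sites that repeatedly launches walls uses the path more efficiently.

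Take an integer $M\ge2$ and parameters $0<\eta,\zeta\le1/4$ and $g>1$. The *driven chain* has $N=M+6$ sites in three parts.

- The **driver** is a four-cycle with alternating weights $\zeta$ and $1-\zeta-\eta/4$. Each of its sites is joined to site $1$ with weight $\eta/4$.
- The **chain** has sites $1,\dots,M$ and weights $w_{l,l+1}=g^l$.
- The **terminal pair** $y,z$ has $w_{My}=w_{Mz}=g^M$ and $w_{yz}=g^{M+1}$.

While the two halves of the driver disagree, site $1$ samples them at random and sends walls down the chain. A wall that reaches the end has produced about $M$ favorable flips, and it incurs a bounded loss at the terminal pair.

**Proposition 5 (Driven chains).** *The following hold under either introduction rule.*

*(a) If $M>10(1+\epsilon)/(3\epsilon)$, some choice of $\eta,\zeta,g$ meets the target.*

*(b) Take $\eta=1/(6\sqrt M)$, $\zeta=M^{-3/2}$ and $g=M^6$. For large $M$, we have $J\ge1$ and*

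$$
R=1+O(M^{-1}),\qquad \log H=O(M\log M),\qquad T_{\rm abs}=O(M^{3/2}).
$$

*Proof.* See Appendix B. ∎

Part (a) gives $N_{\min}\le10/(3\epsilon)+11$. In part (b), choose $M\asymp1/\epsilon$ so that $R\le1+\epsilon/2$. Then $Z\le5$ and $\mathcal S\ge c\epsilon/10$. Also $s_{\max}\le2g^{M+1}$, and the sum in Eq. (4) is at most $\sqrt{T_{\rm abs}}$. Hence $\log\mathcal O=O(M\log M)$. This completes the proof of Proposition 1.

## VI. Discussion

Averaged and accumulated payoffs have the same threshold infimum, one, but approach it at very different costs. With averaging, the calculation leading to Eq. (3) weights each flip by the inverse strength of its site. The flips of strong followers can then be made negligible, and two protected domains suffice. With accumulation, every flip counts equally. A flip helps cooperation when it precedes those of the site's contacts, and these later flips must also help. Proposition 3 shows that this requirement propagates through order $1/\epsilon$ sites.

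Inverting the contrast law shows how slowly stronger contacts lower the threshold. Over all networks of contrast at most $H$,

$$
\inf R-1\asymp\frac{\log\log H}{\log H}\qquad(H\to\infty).
$$

At the other extreme, Eq. (12) with $L=2$ shows that no unweighted graph of any size has a positive threshold at or below $1+1/400$.

We have determined the leading constant only for $C_P$. For population size, the bounds leave a factor $10/3$, and the constants in the two exponential laws are far from optimized. All results concern the first-order response and neutral times. Whether finite selection admits cheaper designs remains open.

## Appendix A: The global leakage bound

Write

$$
G_i=\sum_jP_{ji}\lambda_j,\qquad \beta_i=\sum_jP_{ji}\ell_{ji},\qquad m_k=\max(1,\vartheta_k).
$$

Then $\sum_i\beta_i=B$, and Eq. (6) gives

$$
G_i-\vartheta_i\lambda_i\le2\beta_i. \tag{A1}
$$

### 1. An exchange identity

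The indicator that $n_i$ differs from both $n_j$ and $n_k$ is $\frac12[(n_i-n_j)^2+(n_i-n_k)^2-(n_j-n_k)^2]$. Therefore, for all $i,k$,

$$
\ell_{ik}=\tfrac12\sum_jP_{ji}(D_{ij}+D_{ik}-D_{jk}),\qquad
\Omega_{ik}=\mu_i+\sum_jP_{ji}(D_{jk}-D_{ik}). \tag{A2}
$$

It follows that

$$
\sum_lP_{lk}(\Omega_{il}-\Omega_{ik})=\sum_{j,l}P_{ji}P_{lk}(D_{jl}-D_{il}-D_{jk}+D_{ik}).
$$

The right side is symmetric in $i$ and $k$, so

$$
\sum_lP_{lk}(\Omega_{il}-\Omega_{ik})=\sum_jP_{ji}(\Omega_{kj}-\Omega_{ki}).
$$

Let $i\ne k$. On the right, use $\Omega_{kj}\ge-\lambda_j$ and $-\Omega_{ki}=\lambda_i-2\ell_{ik}$. The left side equals $2\vartheta_k\ell_{ik}-2\sum_lP_{lk}\ell_{il}$. Rearranging gives

$$
2\sum_lP_{lk}\ell_{il}\le2(\vartheta_i+\vartheta_k)\ell_{ik}+G_i-\vartheta_i\lambda_i. \tag{A3}
$$

For fixed $i$, choose $k\ne i$ to minimize $\ell_{ik}$. Then $\ell_{ik}\le B_i$, and the left side of Eq. (A3) is at least $2(\vartheta_k-P_{ik})\ell_{ik}$. Hence

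$$
\vartheta_i\lambda_i\le G_i+2(\vartheta_i+1)B_i. \tag{A4}
$$

### 2. Sites with several parents

We next bound

$$
Y=\sum_{i,k}\lambda_iP_{ik}\frac{\vartheta_k-P_{ik}}{m_k}.
$$

Call a site *hot* if its temperature exceeds five, and *cold* otherwise. Let $\Lambda_{\rm h}$ be the sum of $\lambda_i$ over hot sites. Let $B_{\rm h}$ and $B_{\rm c}$ be the sums of $B_i$ over hot and cold sites.

For hot $k$ we have $(\vartheta_k-P_{ik})/m_k\ge4/5$, so $\sum_{k\ \rm hot}G_k\le5Y/4$. Dividing Eq. (A4) by $\vartheta_i$ and summing over hot sites gives

$$
\Lambda_{\rm h}\le\tfrac14Y+\tfrac{12}5B_{\rm h}. \tag{A5}
$$

Now fix any $k$. For cold $i\ne k$, Eqs. (A1) and (A3) give

$$
\sum_{l\ne i}P_{lk}(\lambda_i-\Omega_{il})\le12m_k\ell_{ik}+2\beta_i.
$$

Multiply by $P_{ik}$ and sum over cold $i$. The terms $P_{ik}P_{lk}\Omega_{il}$ with both indices cold cancel by antisymmetry. For hot $l$, use $\Omega_{il}\le\lambda_l$. This yields

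$$
\sum_{i\ \rm cold}\lambda_iP_{ik}(\vartheta_k-P_{ik})
\le\vartheta_k\sum_{l\ \rm hot}P_{lk}\lambda_l
+\sum_{i\ \rm cold}P_{ik}(12m_k\ell_{ik}+2\beta_i).
$$

Extending the left side to hot $i$ adds at most $\vartheta_k\sum_{i\ \rm hot}P_{ik}\lambda_i$. Divide by $m_k$ and sum over $k$, using $\sum_kP_{ik}=1$. Together with Eq. (A5), this gives

$$
Y\le2\Lambda_{\rm h}+12B_{\rm c}+2B\le\tfrac12Y+14B.
$$

Thus

$$
Y\le28B. \tag{A6}
$$

### 3. Sites with several recipients

Put $\psi_k=1+(1-\vartheta_k)/m_k$. This equals $2-\vartheta_k$ when $\vartheta_k\le1$, and $1/\vartheta_k$ otherwise. In both cases $0<\psi_k\le2$ and $\vartheta_k\psi_k\le1$. By Eq. (6),

$$
\sum_{i,k}\lambda_iP_{ik}\psi_k\le\sum_{i,k}(\lambda_k+2\ell_{ik})P_{ik}\psi_k\le\Lambda+4B.
$$

Subtracting $\sum_{i,k}\lambda_iP_{ik}=\Lambda$ leaves

$$
\sum_{i,k}\lambda_iP_{ik}\frac{1-\vartheta_k}{m_k}\le4B. \tag{A7}
$$

Finally, $e_{ik}=(1-\vartheta_k)+2(\vartheta_k-P_{ik})$ and $m_k\le1+e_{ik}$. Adding Eq. (A7) to twice Eq. (A6) proves Eq. (9). ∎

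## Appendix B: The driven chain

### 1. The one-way limit

As $g\to\infty$, the driver rows of $P$ stay fixed. The other rows tend to

$$
P_{l,l+1}=1,\qquad P_{My}=P_{Mz}=\tfrac12,\qquad P_{yz}=P_{zy}=1.
$$

We first work with this limiting kernel. Its temperatures are $1-\eta/4$ in the driver, $\eta$ at site $1$, one elsewhere in the chain, and $3/2$ at $y,z$. Under either introduction rule, $\mu_i\le3/(2N)$ everywhere, and the driver sites have a common mass $\mu_d\ge1/(2N)$.

The driver evolves on its own with symmetric copying rates. At successive flips, its mutant count is a simple symmetric walk on $\{0,\dots,4\}$. It therefore makes at most four flips on average, at rate at least $\zeta$ while it is mixed. Its final trait then spreads to site $1$, along the chain and into the terminal pair. From every configuration, the mean absorption time in sweeps is at most

$$
\tau_*=O(\zeta^{-1}+\eta^{-1}+M). \tag{B1}
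$$

Equations (1), (5), (6) and (A2) use absorption but not reciprocity, so they apply to this kernel. We define $K$, $B$ and $J$ for it by Eq. (2). All implied constants in this appendix are absolute.

We use one estimate twice. A simple symmetric walk from one avoids zero for $m$ steps with probability $\binom m{\lfloor m/2\rfloor}2^{-m}\le(m+1)^{-1/2}$. Stop the walk at a stopping time $\sigma\le2M$ that is no later than its first visit to zero, and let $q$ be its final position. Summing the tail bound and applying optional stopping gives

$$
\mathbb E\sigma\le3\sqrt M,\qquad \mathbb Eq=1,\qquad \mathbb Eq^2=1+\mathbb E\sigma. \tag{B2}
$$

### 2. The number of flips

Let $D_0$ be the mean of $D_{dd'}$ over the four driver sites $d'$, including $d'=d$. By symmetry it does not depend on the driver site $d$. For half of the choices, the lineages cannot meet until one crosses an edge of weight $\zeta$, which happens at rate $2\zeta$. Equation (1) gives

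$$
D_0\ge\frac{\mu_d}{2\zeta}\ge\frac1{4N\zeta}. \tag{B3}
$$

A lineage leaves site $1$ at rate $\eta$ and lands uniformly in the driver. Thus $D_{1d}=D_0+(\mu_1+\mu_d)/\eta$. Site $1$ consequently makes at least $\eta D_0$ flips on average, and $\lambda_1\le\eta D_0+2$.

Site $l+1$ makes $D_{l,l+1}$ flips on average. Follow the lineages from $l$ and $l+1$ until they meet or the first one reaches site $1$. Their separation is a stopped walk satisfying Eq. (B2). Given the final separation $q$, the first lineage enters the driver before they meet with probability

$$
1-(1+\eta)^{-q}\ge\eta q-\tfrac12\eta^2q(q+1).
$$

By Eq. (B2), the mean of this probability is at least $\eta(1-3\eta\sqrt M)$. On that event the second lineage later lands uniformly in the driver, and the remaining contribution to Eq. (1) is $D_0$. Summing over the chain gives

$$
K\ge M\eta D_0\,(1-3\eta\sqrt M). \tag{B4}
$$

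### 3. The loss

The driver contributes at most four to $B$. For $1\le l<M$, site $l+1$ copies only site $l$, so $\ell_{l+1,l}=\lambda_{l+1}-\mu_{l+1}$. Equation (5) gives $2B_l=\lambda_l-\lambda_{l+1}+2\mu_{l+1}$. The sum telescopes:

$$
0\le2\sum_{l<M}B_l\le\lambda_1-\lambda_M+2. \tag{B5}
$$

For the terminal pair, put $U=D_{My}=D_{Mz}$ and $V=D_{yz}$. The definition of $\lambda_y$ and Eq. (A2) give

$$
\lambda_y=\mu_y+\tfrac12U+V,\qquad \ell_{yz}=\tfrac54V,\qquad \ell_{yM}=\tfrac12(U+V).
$$

Exchanging $y$ and $z$ in Eq. (5) shows that $\Omega_{yz}=0$. Hence $\lambda_y=5V/2$ and $U=3V-2\mu_y$. It follows that $\Omega_{My}=2\ell_{yM}-\lambda_y=\frac32V-2\mu_y$, and

$$
2(B_M+B_y+B_z)=\lambda_M-\Omega_{My}+2\lambda_y
=\lambda_M+\tfrac73\Omega_{My}+\tfrac{20}3\mu_y.
$$

Equations (6) and (B5) give $\Omega_{My}\le\lambda_M\le\lambda_1+2$. Adding the driver, chain and terminal contributions yields $2B\le\frac{10}3\eta D_0+O(1)$. When $3\eta\sqrt M<1$, Eqs. (B3) and (B4) now give

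$$
1-\frac JK\le\frac{10/3+O(N\zeta/\eta)}{M(1-3\eta\sqrt M)}. \tag{B6}
$$

Under the hypothesis of part (a), the right side is below $\epsilon/(1+\epsilon)$ once $\eta$ and then $\zeta$ are small enough. The limiting chain is absorbing, so $K$ and $J$ are continuous at its kernel. A sufficiently large finite $g$ therefore proves part (a).

### 4. Time and finite contacts

Take $\eta$ and $\zeta$ as in part (b), with $M\ge6$. Equations (B1), (B3), (B4) and (B6) give

$$
\tau_*=O(M^{3/2}),\qquad K\ge M/96,\qquad 1-J/K=O(1/M).
$$

A mutant at a chain site $l\ge2$ produces an interval of descendants. Until the interval vanishes or reaches site $M$, its length is a simple symmetric walk that steps at rate two and makes at most $2M$ steps. By Eq. (B2), this stage takes mean time $O(\sqrt M)$ and ends with mean length one. The part within the chain then shrinks at rate one, after which the terminal pair clears in mean time $O(1)$.

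A mutant at $y$ or $z$ also disappears in mean time $O(1)$. Each of the remaining five sites has mean absorption time at most $\tau_*$. Since $N\mu_i\le3/2$, we obtain $T_{\rm abs}=O(M^{3/2})$ for the limiting kernel.

At finite $g$, each row of $P$ differs from its limit by $O(1/g)$ in $\ell^1$, and so does $\mu$. The neutral generators on mixed configurations therefore differ by $O(M/g)$ in the supremum operator norm. The limiting inverse has norm at most $\tau_*$. For $g=M^6$, the resolvent identity shows that the inverses differ by $O(\tau_*^2M/g)=O(M^4/g)$.

The quantities $K$, $B$ and $T_{\rm abs}$ are the expected integrals, up to absorption, of $\sum_ir_i$, $\sum_ir_ia_i$ and $N$. These integrands are at most $N$ and differ from their limits by $O(M/g)$. All three quantities thus change by $O(M^5/g)=O(1/M)$. This preserves $1-J/K=O(1/M)$ and the time bound, and gives $J\ge1$ for large $M$.

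The largest weight is $M^{6(M+1)}$ and the smallest is at least $M^{-3/2}/24$. Hence $\log H=O(M\log M)$, which proves part (b). ∎
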